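# What Can Be Estimated in a Conditional Chaotic Probability Model of Given Complexity Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rêgo showed that the frequently used transition measures of a conditional chaotic probability model can be estimated from one time series of length $n$, provided that an $\epsilon$-approximation of the selection function has complexity at most $\beta n$ with $\beta$ small enough. For a finite alphabet and a fixed order, we determine asymptotically what can be learned at every rate $\beta>0$. A single universal forecast confines the empirical distribution of the approximating measures to the mean-preserving refinements of the distribution of forecasts that carry at most $\beta$ units of information, up to the tolerance $\epsilon$. For rational $\epsilon$, no estimator can distinguish among these refinements uniformly over the class. This gives the limiting minimax risk of every continuous loss on a compact action space and, apart from discontinuity points, the exact complexity threshold for set estimation. We compute the leading constant of that threshold at fine resolution when $\epsilon=0$ or the alphabet has at least four letters, for a range of state frequencies that contains Rêgo's. We also prove the conclusion of his theorem, for finite samples, under a weaker complexity condition.

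**Keywords:** Imprecise Probabilities, Chaotic Probabilities, Generalized Markov Chains, Complexity, Defensive Forecasting, Soft Covering

## 1 Introduction

### 1.1 How Chaotic Can a Source Be?

A conditional chaotic probability model attaches a set of measures $\mathcal M_{|K}(y)$ to each string $y$ of $K$ outcomes, called a state. At each step a selection function, which may read the whole past, chooses a member of the current set to generate the next outcome. If that function is simple, the data reveal the sets. If it is unrestricted, every sequence can be explained by point masses. We ask exactly what remains visible between these extremes.

Rêgo 2007 [17] gave sufficient conditions. Round the selection function to a covering of the model by $N_\epsilon$ balls of radius $\epsilon$, and suppose the result has complexity at most $\beta n$ nats. The aim is to find the measures used in a fraction $\alpha$ of the visits to a state of frequency at least $\alpha_0$. His Theorem 4.1 finds them, possibly along with spurious mixtures, when $\beta<\alpha_0^2\alpha^2\epsilon^2/2$. His main result, Theorem 5.1, excludes the mixtures when

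$$\beta<\frac12\Big(\frac{\alpha_0\alpha}{N_\epsilon}\Big)^2\epsilon^2. \tag{1}$$

No converse is given there, and nothing is asserted at larger rates.

Our Theorem 4.1 describes what the data determine at every rate $\beta>0$, with a matching converse for rational $\epsilon$. One consequence concerns estimation at resolution $\theta>2\epsilon$, in the sense of Definition 5.1. For fixed $\alpha\in(0,1)$ and small $\theta$, the critical rate is

$$2\alpha_0\big(1-\sqrt{1-\alpha}\big)(\theta-2\epsilon)^2\,\big(1+O(\theta)\big). \tag{2}$$

Sufficiency holds on every finite alphabet. Necessity holds for rational $\epsilon$ and $\alpha_0<2/(K+2)$, if $\epsilon=0$ or there are at least four letters. Our converses let the approximating function take arbitrary computable values; they are not claimed for one covering fixed in advance.

### 1.2 Previous Work and Overview

Estimation of sets of measures along subsequences goes back to Cozman and Chrisman 1997 [3] and Fierens and Fine 2003 [5]. The universal estimator of [17] extends that of Rêgo and Fine 2005 [18]; see also Fierens, Rêgo and Fine 2009 [6]. Cattaneo 2017 [2] studies limits on the estimability of imprecise probabilities, and Fröhlich, Derr and Williamson 2023 [9] study cluster points of relative frequencies. We know of no earlier exact description of what can be estimated at a positive complexity rate.

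The closest positive results come from sequential prediction. Solomonoff 1978 [19] bounded the cumulative error of a mixture predictor by the complexity of the source, and Lattimore, Hutter and Sunehag 2013 [13] give high-probability bounds of this kind. For exactly described sources, such bounds already suggest that the square in (1) is unnecessary. They do not identify the ambiguity that remains, or the constant in (2).

We borrow three ideas.

- Choosing a forecast as a fixed point against a mixture of tests comes from Levin 1976 [15] and from defensive forecasting; see Vovk 2006 [20]. Calibrated forecasts that absorb the information in rival forecasts are studied by Foster and Hart [7] [8].
- Imitating a distribution by a random codebook is the soft covering method of Wyner 1975 [21] and Han and Verdú 1993 [11]. We use the truncation argument found in Cuff 2013 [4].
- Splittings of a measure under an information constraint occur in game theory, in Gossner and Tomala 2006 [10] and Le Treust and Tomala 2019 [14]. Our refinements are a version of these with states and a tolerance.

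Section 2 defines the sources and shows how to hide a refinement. Section 3 constructs the forecast and uses it to weaken (1). Section 4 contains the main theorem. Section 5 derives the threshold for set estimation, and Section 6 treats general decision problems. Section 7 lists what is left open.

## 2 From Model to Data

### 2.1 Sources and Their Descriptions

Let $\mathcal X$ have $\xi\ge2$ letters, and let $\mathcal P$ be the set of probability measures on it, with $d(\mu,\nu)=\max_z|\mu(z)-\nu(z)|$. Write $B(s,\theta)$ for an open ball and $[A]^\theta$ for the open $\theta$-neighborhood of a set. For $a\in\mathbb R^{\mathcal X}$ put $\langle a,\nu\rangle=\sum_za(z)\nu(z)$. Relative entropy, in nats, is denoted by $D$. We use Jensen's inequality and Hoeffding's lemma [12] in the forms

$$D(\nu\|q)\ge\langle a,\nu\rangle-\ln\langle e^a,q\rangle,\qquad \ln\langle e^a,q\rangle\le\langle a,q\rangle+\tfrac18(\max a-\min a)^2. \tag{3}$$

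Fix $K\ge1$ and let $\mathcal Y=\mathcal X^K$. The state $y*z$ is obtained by appending $z$ to $y$ and deleting the first letter. The data are an initial state $Y_1$ and outcomes $X_1,\dots,X_n$, with $Y_{i+1}=Y_i*X_i$. Thus our $n$ is the $n-K$ of [17]. The history at time $i\le n$ is $h_i=(Y_1,X_1,\dots,X_{i-1})$, and its state is $Y_i$.

A *description* is a map $G$ from histories to computable members of $\mathcal P$. Its complexity $k(G)$ is $\ln2$ times the least prefix complexity, given $n$, of a program that computes $G$ to any precision [16]. Kraft's inequality gives $\sum_Ge^{-k(G)}\le1$.

**Definition 2.1:** A *source of tolerance $\epsilon\geq0$* consists of an initial law, a map $F$ from histories to $\mathcal P$, and a description $G$ with $d(F(h),G(h))\le\epsilon$ for all $h$. Given $h_i$, the outcome $X_i$ has law $F(h_i)$. The class $\mathcal S_n(\beta,\epsilon)$ consists of the sources of tolerance $\epsilon$ with $k(G)\le\beta n$.

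No complexity bound is imposed on $F$ itself. A source satisfying the complexity condition of [17] belongs to $\mathcal S_n(\beta,\epsilon)$ for large $n$, with $G$ the rounded function $F_{\epsilon,n}$ of that paper.

### 2.2 Profiles and Refinements

A *profile* is a Borel probability measure $\pi$ on $\mathcal Y\times\mathcal P$. We write $\pi(y)$ for $\pi(\{y\}\times\mathcal P)$. Profiles form a compact space under the Wasserstein-1 distance $W$ associated with the metric $I_{\{y\ne y'\}}+d(u,u')$. Pairs of profiles carry the maximum metric. Any map $H$ from histories to $\mathcal P$ has the empirical profile

$$\pi_H=\frac1n\sum_{i=1}^n\delta_{(Y_i,H(h_i))}.$$

Our target is $\pi_G$, which records the measures used at each state and their frequencies.

A profile $\rho$ is *stationary* if $Y*X$ has the same law as $Y$ when $(Y,Q)\sim\rho$ and $X$ is drawn from $Q$. It is *positive* if, for every $y$, $\rho(y)>0$ and $E[Q\mid Y=y]$ has full support.

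**Definition 2.2:** (Refinement) For stationary $\rho$, let $\mathcal A_{\beta,\epsilon}(\rho)$ be the set of profiles $\pi$ for which there are random elements $(Y,Q,V,U)$ of $\mathcal Y\times\mathcal P^3$, called a *witness*, with $(Y,Q)\sim\rho$, $(Y,U)\sim\pi$ and

$$E[V\mid Y,Q]=Q,\qquad E\,D(V\|Q)\le\beta,\qquad d(U,V)\le\epsilon\ \text{ a.s.} \tag{4}$$

Put $\mathcal C_{\beta,\epsilon}=\{(\rho,\pi):\rho\text{ stationary},\ \pi\in\mathcal A_{\beta,\epsilon}(\rho)\}$.

Here $Q$ stands for what an observer predicts, $V$ for what the source uses, and $U$ for its description. The set $\mathcal C_{\beta,\epsilon}$ is compact, because the laws of witnesses form a weakly closed set. Indeed, stationarity and the first condition of (4) are identities between integrals of continuous functions, $D$ is nonnegative and lower semicontinuous, and the last condition confines the law to a closed set.

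For $v\in\mathcal P$ of full support, let $\rho_v=v^{\otimes K}\otimes\delta_v$. Mixing a witness with the trivial witness $Q=V=U=v$ shows that, for $0<t<1$,

$$\pi\in\mathcal A_{\beta,\epsilon}(\rho)\ \Longrightarrow\ (1-t)\pi+t\rho_v\in\mathcal A_{(1-t)\beta,\epsilon}\big((1-t)\rho+t\rho_v\big). \tag{5}$$

The profile $(1-t)\rho+t\rho_v$ is stationary and positive.

### 2.3 Simulation

Let $\Lambda$ be a finite list of pairs $(F,G)$ of maps from histories to $\mathcal P$. To *run* $\Lambda$ is to choose a member uniformly and generate data from its $F$, starting at a fixed state. Let $P_\Lambda$ be the law of the data, and let $\|\cdot\|$ be the $\ell^1$ norm. The next lemma says that different refinements of one profile can produce almost the same data.

**Lemma 2.3:** *Let $\rho$ be stationary and positive, let $\pi_1,\dots,\pi_r\in\mathcal A_{\beta',\epsilon}(\rho)$, and let $\tau\ln2>\beta'$. There are random lists $\Lambda_1,\dots,\Lambda_r$, each of $M=2^{\lceil\tau n\rceil}$ pairs with $d(F,G)\le\epsilon$ everywhere, such that as $n\to\infty$:*

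1. *$E\|P_{\Lambda_j}-P_{\Lambda_l}\|\to0$ for all $j,l$.*
2. *When $\Lambda_j$ is drawn and run, $\int f\,d\pi_G\to\int f\,d\pi_j$ in probability for each bounded Borel $f$. In particular, $W(\pi_G,\pi_j)\to0$ in probability.*
3. *If $\pi_j(\{y\}\times A)=0$, then almost surely no $G$ in $\Lambda_j$ takes a value in $A$ at a history with state $y$.*

**Proof:** Draw a base table of independent entries $Q_{i,y}\sim\rho(\cdot\mid y)$, for $i\le n$ and $y\in\mathcal Y$. It is shared by all the lists, and it defines a law $R(x)=\prod_iQ_{i,y_i}(x_i)$ on data sequences.

Fix $j$ and a witness for $\pi_j$. Given the base table, draw $M$ independent tables with independent entries $(V_{i,y},U_{i,y})$, each having the conditional law of $(V,U)$ given $(Y,Q)=(y,Q_{i,y})$. A table defines the pair $F(h_i)=V_{i,Y_i}$, $G(h_i)=U_{i,Y_i}$. These pairs form $\Lambda_j$. Assertion 3 is immediate.

Consider one run, averaging also over the tables. Row $i$ is independent of the earlier rows and outcomes. Given those, the tuple $(Y_i,Q_{i,Y_i},V_{i,Y_i},U_{i,Y_i},X_i)$ therefore has the law of $(Y,Q,V,U,X)$ given $Y=Y_i$, where $X$ is drawn from $V$. In particular, $(Y_i)$ is an irreducible finite Markov chain with invariant law $(\rho(y))_y$.

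For a square-integrable function of the tuple, subtracting its conditional mean given $Y_i$ leaves martingale differences of bounded variance. Chebyshev's inequality and the ergodic theorem for $(Y_i)$ show that its time average converges in probability to its mean. This proves assertion 2.

The function $\ln(V(X)/Q(X))$ is square integrable. This is because $X$ has law $V$ given $V$ and law $Q$ given $Q$, and $t\ln^2t$ is bounded on $[0,1]$. Its mean is $E\,D(V\|Q)\le\beta'$. Choose $\beta''\in(\beta',\tau\ln2)$ and let $P_T$ be the data law of a table $T$. Then the probability $p_n$ that a run produces data $x$ with $P_T(x)>e^{\beta''n}R(x)$ tends to zero.

Split $P_T=P_T^-+P_T^+$, where $P_T^-$ is the restriction of $P_T$ to $\{x:P_T(x)\le e^{\beta''n}R(x)\}$. Given the base table, independence of the rows gives $E\,P_T(x)=R(x)$. Hence the conditional variance of $P_T^-(x)$ is at most $e^{\beta''n}R(x)^2$. Averaging the $M$ tables and summing over $x$ gives

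$$E\|P_{\Lambda_j}-R\|\le\sqrt{e^{\beta''n}/M}+2p_n\longrightarrow0 .$$

Assertion 1 follows from the triangle inequality. ∎

## 3 From Data to Model

### 3.1 Forecast Analysis

Let $g_1,g_2,\dots$ be a uniformly dense sequence in the space of continuous functions $\mathcal Y\times\mathcal P\times\mathcal P\to\mathbb R^{\mathcal X}$. Its first term may be prescribed freely. Put

$$L(a,q,z)=a(z)-\ln\langle e^a,q\rangle .$$

This is the logarithmic gain of a bet $a$ against a forecast $q$ when $z$ occurs. We need a forecast against which knowledge of $G$ is worth little more than $k(G)$, even to a bettor who also sees the forecast.

**Lemma 3.1:** *For each $n$ there is a map $q$ from histories to $\mathcal P$ such that, with $q_i=q(h_i)$, every data sequence, description $G$ and index $j\ge1$ satisfy*

$$\sum_{i=1}^nL\big(g_j(Y_i,q_i,G(h_i)),q_i,X_i\big)\le k(G)+(j+1)\ln2. \tag{6}$$

**Proof:** Give an expert $e=(G,j)$ the initial weight $2^{-j-1}e^{-k(G)}$. At a history $h$ with state $y$, this expert answers a proposed forecast $p$ with the measure

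$$A_e(p)(z)=\frac{p(z)\exp a(z)}{\langle\exp a,p\rangle},\qquad a=g_j(y,p,G(h)).$$

One further expert always answers with the uniform measure and receives the remaining weight, which is at least $1/2$.

Proceed by induction on the history. If the current weights are $Z_e$, the map $p\mapsto\sum_eZ_eA_e(p)/\sum_eZ_e$ is continuous, since the series converges uniformly. Let $q(h)$ be a fixed point, which exists by Brouwer's theorem. The uniform expert ensures that it has full support. When $z$ occurs, multiply each $Z_e$ by $A_e(q(h))(z)$.

By the fixed point equation, this multiplies the total weight by $q(h)(z)$. The final total is thus $\prod_iq_i(X_i)$, and it bounds the final weight of the expert $(G,j)$. Taking logarithms gives (6). ∎

Like the universal family $\Psi_U$ of [17], this forecast is defined through Kolmogorov complexity. No algorithm for it is claimed.

### 3.2 Estimation from a Finite Sample

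We first improve Theorem 5.1 of [17] in its own terms. A causal rule is a computable map $\varphi$ from histories to $\{0,1\}$. Let $\lambda_{\varphi,y}$ count the times with $Y_i=y$ and $\varphi(h_i)=1$, and let $\overline\mu_{\varphi,y}$ be the relative frequency of the outcomes at those times. Let $\lambda_y$ count all visits to $y$.

Fix $\epsilon>0$, $b>0$ and levels $m_y\in[2b,\infty]$, which may depend on the data. For a family $\Psi$ of causal rules, define

$$S(y)=\big\{s\in\mathcal P:\#\{i:Y_i=y,\ d(q_i,s)<2\epsilon\}\ge m_y-b\big\},$$

$$\hat{\mathcal M}^\Psi(y)=\{\overline\mu_{\varphi,y}:\varphi\in\Psi,\ \lambda_{\varphi,y}\ge m_y\}\cap[S(y)]^{2\epsilon}.$$

The estimates are still relative frequencies along subsequences, but the forecast decides which ones to keep.

**Theorem 3.2:** *There is a choice of $g_1$, depending only on $\epsilon$, with the following property. Consider a source of tolerance $\epsilon$ whose description takes at most $N$ values. Suppose that $\Psi$ contains the rule $\varphi_u=I_{\{G=u\}}$ for each value $u$. With probability at least*

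$$1-4e^{k(G)-\epsilon^2b/2}-2\xi^{K+1}Ne^{-4\epsilon^2b},$$

*the following hold for all $y$:*

1. *Each value taken by $G$ on at least $m_y$ visits to $y$ is at distance less than $2\epsilon$ from $\hat{\mathcal M}^\Psi(y)$.*
2. *For each $\mu\in\hat{\mathcal M}^\Psi(y)$, more than $m_y-2b$ visits to $y$ have $d(G(h_i),\mu)<6\epsilon$.*

**Proof:** For $p,u\in\mathcal P$ put $t=(d(u,p)-\epsilon)_+$ and $\omega(z)=(|u(z)-p(z)|-\epsilon-\tfrac34t)_+$. Define

$$g_1(y,p,u)(z)=\tfrac32\,t\,\operatorname{sign}(u(z)-p(z))\,\omega(z)/\|\omega\|$$

if $t>0$, and $g_1=0$ otherwise. This function is continuous, since $\|\omega\|\ge t/4$ and $\|g_1\|=3t/2$.

Let $d(\nu,u)\le\epsilon$. Wherever $\omega(z)>0$, the difference $\nu(z)-p(z)$ has the sign of $u(z)-p(z)$ and size at least $3t/4$. So $\langle g_1,\nu-p\rangle\ge9t^2/8$. Since $\max g_1-\min g_1\le\|g_1\|$, two applications of Hoeffding's lemma give

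$$\sum_z\nu(z)e^{-L(g_1,p,z)}=\langle e^{g_1},p\rangle\langle e^{-g_1},\nu\rangle\le e^{-9t^2/8+9t^2/16}\le e^{-t^2/2}.$$

Apply this at each step with $\nu=F(h_i)$ and $t_i=(d(G(h_i),q_i)-\epsilon)_+$. Writing $L_i$ for the summands of (6) with $j=1$, we get $E\exp\sum_i(t_i^2/2-L_i)\le1$. By (6), $E\exp\sum_it_i^2/2\le4e^{k(G)}$.

Call $i$ *bad* if $d(G(h_i),q_i)\ge2\epsilon$. By Markov's inequality, there are fewer than $b$ bad times, except with probability at most $4e^{k(G)-\epsilon^2b/2}$.

Next fix $u$, $y$ and $z$. Let $T$ be the sum of $I_{\{X_i=z\}}-F(h_i)(z)$ over the $\lambda=\lambda_{\varphi_u,y}$ selected times. Hoeffding's lemma gives $E\exp(\pm4\epsilon T-2\epsilon^2\lambda)\le1$. Hence $P(|T|\ge\epsilon\lambda,\ \lambda\ge2b)\le2e^{-4\epsilon^2b}$. Outside an event of probability at most $2\xi^{K+1}Ne^{-4\epsilon^2b}$, we therefore have $d(\overline\mu_{\varphi_u,y},u)<2\epsilon$ whenever $\lambda_{\varphi_u,y}\ge2b$.

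Suppose neither exceptional event occurs. A value used $m_y$ times at $y$ belongs to $S(y)$, which gives assertion 1. Each $s\in S(y)$ is at distance less than $4\epsilon$ from $G(h_i)$ on more than $m_y-2b$ visits to $y$, which gives assertion 2. ∎

**Corollary 3.3:** *The $3\epsilon$ and $6\epsilon$ guarantees of Theorem 5.1 of [17], whose $\alpha_1$ is our $\alpha$, hold with exponentially small failure probability when (1) is replaced by*

$$\beta<\frac14\,\frac{\alpha_0\alpha}{N_\epsilon}\,\epsilon^2 .$$

**Remark 3.4:** With the parameters $\alpha_0=(f_0\xi^K)^{-1}$ and $\alpha=(fN_\epsilon)^{-1}$ of [17], where $f_0,f\ge1$, the admissible rate grows by the factor $f_0f\xi^KN_\epsilon^2/2$.

**Proof:** Take $G=F_{\epsilon,n}$, $N=N_\epsilon$ and $b=\alpha_0\alpha n/(2N)$. Take $\Psi=\Psi_U$, the family of all rules up to the complexity level associated with $\beta$ in [17], which contains the rules $\varphi_u$. Let $m_y=\alpha\lambda_y$ if $\lambda_y\ge\alpha_0n$, and $m_y=\infty$ otherwise. The failure probability in Theorem 3.2 is then exponentially small.

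The first guarantee says that a measure within $\epsilon$ of a value used $m_y$ times is within $3\epsilon$ of an estimate. It follows from assertion 1.

The second says that each estimate $\mu$ is within $6\epsilon$ of a value used at least $m_y/N$ times at $y$. Suppose it fails. The most used value at $y$ is used at least $\lambda_y/N\ge m_y/N$ times, so it lies outside $B(\mu,6\epsilon)$. That ball then contains at most $N-1$ values, which account for at most $(1-1/N)m_y\le m_y-2b$ visits. This contradicts assertion 2. ∎

## 4 Universal Confidence Region

The profile $\pi_q$ of the forecast in Lemma 3.1 is a function of the data, and it can be formed without knowing $\beta$ or $\epsilon$. Informally, the main theorem says that $\pi_G$ is a refinement of $\pi_q$, and that nothing more can be guaranteed.

**Theorem 4.1:** (Exact Visibility) *Fix $\beta\ge0$, $\epsilon\ge0$ and $\eta>0$.*

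*(a) There is $c>0$ such that, for all large $n$, every source in $\mathcal S_n(\beta,\epsilon)$ satisfies*

$$P\big((\pi_q,\pi_G)\in[\mathcal C_{\beta,\epsilon}]^\eta\big)\ge1-e^{-cn}.$$

*(b) Suppose $\beta>0$ and $\epsilon$ is rational. Let $\rho$ be stationary and $\pi_1,\dots,\pi_r\in\mathcal A_{\beta,\epsilon}(\rho)$. For all large $n$ there are finite lists $\Lambda_1,\dots,\Lambda_r$ of sources in $\mathcal S_n(\beta,\epsilon)$ such that $\|P_{\Lambda_j}-P_{\Lambda_l}\|<\eta$ for all $j,l$, while a run of $\Lambda_j$ has $W(\pi_G,\pi_j)<\eta$ with probability greater than $1-\eta$.*

**Remark 4.2:** The rate $\beta$ need not be small. The same number bounds the complexity per outcome in Definition 2.1 and the information in (4), with no loss of a constant factor in either direction.

**Proof of (a):** Let $u_0$ be the uniform measure. Consider the following conditions on the law of a tuple $(Y,Q,U,X)$ in $\mathcal Y\times\mathcal P^2\times\mathcal X$:

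$$\max_y|P(Y*X=y)-P(Y=y)|\le0, \tag{7}$$

$$E\,L(g(Y,Q,u_0),Q,X)\le0, \tag{8}$$

$$E\,L(g(Y,Q,U),Q,X)\le\beta, \tag{9}$$

$$E\big[a(X)-\langle a,U\rangle-\epsilon\|a\|\big]\le0,\quad\text{where }a=g(Y,Q,U). \tag{10}$$

*Step 1.* We show that if these hold for $g=g_1,g_2,\dots$, then the laws of $(Y,Q)$ and $(Y,U)$ form a pair in $\mathcal C_{\beta,\epsilon}$.

By density they hold for all continuous $g$. They extend to bounded Borel functions of the variables involved, since these are almost sure limits of uniformly bounded continuous functions. Let $V$ be the conditional law of $X$ given $(Y,Q,U)$. In (10), take $a=\pm I_AI_{\{z\}}$, where $A$ is any event determined by $(Y,Q,U)$. This gives $d(V,U)\le\epsilon$ almost surely.

In (9), take for $g$ the function $a_m=\ln(V/Q)$ truncated to $[-m,m]$, with $\ln(0/0)=0$. Then

$$\langle e^{a_m},Q\rangle\le1+e^{-m},\qquad\langle a_m,V\rangle\ge-1,\qquad\langle a_m,V\rangle\to D(V\|Q).$$

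Fatou's lemma gives $E\,D(V\|Q)\le\beta$. The same argument applied to (8), with $\overline V=E[V\mid Y,Q]$ in place of $V$, gives $E\,D(\overline V\|Q)\le0$. Thus $\overline V=Q$. Now (7) says that the law of $(Y,Q)$ is stationary, so $(Y,Q,V,U)$ is a witness.

*Step 2.* Let $\mathcal G_J$ be the set of laws that satisfy (7)–(10) for $g_1,\dots,g_J$, with $1/J$ added to each right side. These sets are compact and decreasing. By Step 1, their intersection lies in the open set of laws whose pair of profiles belongs to $[\mathcal C_{\beta,\epsilon}]^\eta$. Hence some $\mathcal G_J$ lies in that open set. Fix this $J$.

*Step 3.* We check that the empirical law of $(Y_i,q_i,G(h_i),X_i)$, $i\le n$, belongs to $\mathcal G_J$ with high probability. The left side of (7) is at most $1/n$. By (6), condition (9) holds up to $O(1/n)$ for $j\le J$. So does (8), by (6) applied to the constant description $u_0$, whose complexity is bounded in $n$.

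For each $j\le J$ the summands in (10) are bounded. Their conditional means given $h_i$ are $\langle a,F(h_i)-G(h_i)\rangle-\epsilon\|a\|\le0$. By Azuma's inequality [1], their average exceeds $1/J$ with exponentially small probability, uniformly over the sources. A union bound over $j\le J$ finishes the proof. ∎

**Proof of (b):** We may assume $\eta$ rational. Choose finitely supported profiles $\pi_j^\circ$, with rational atoms and weights, within $\eta/8$ of $\pi_j$. Apply (5) with $v=u_0$ and $t$ so small that each $\pi_j$ moves by less than $\eta/8$. Choose a rational $\tau$ with $(1-t)\beta<\tau\ln2<\beta$.

By Lemma 2.3 and Markov's inequality, for each large $n$ there are lists of $2^{\lceil\tau n\rceil}$ pairs of tolerance $\epsilon$ such that, for all $j,l$,

$$\|P_{\Lambda_j}-P_{\Lambda_l}\|<\eta,\qquad P\big(W(\pi_G,\pi_j^\circ)<\eta/2\text{ in a run of }\Lambda_j\big)>1-\eta. \tag{11}$$

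It remains to make their members simple.

*Rounding.* The lists contain finitely many values. Replace each value $u$ of a map $G$ by a nearby rational measure $u'$, the same at all its occurrences. Replace each accompanying value $v$ of $F$ by a nearby rational $v'$ with $d(v',u')\le\epsilon$. If $\epsilon=0$, take $v'=u'$. If $\epsilon>0$, move $v$ slightly toward $u'$ so that the distance is below $\epsilon$, and then round. There are finitely many members and data sequences, and all inequalities in (11) are strict. So (11) survives a sufficiently fine rounding.

*Searching.* For rational lists, both (11) and the tolerance condition are decidable; the distance $W$ is the value of a rational linear program. A fixed program can therefore, given $n$, enumerate all $r$-tuples of rational lists of this length and stop at the first that qualifies. A member of these lists is specified by that program, the index $j$, and a string of $\lceil\tau n\rceil$ bits. Its description has $k(G)\le\tau n\ln2+O(1)\le\beta n$ for large $n$. ∎

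## 5 The Threshold for Strictly Faithful Estimation

We return to the estimation of sets. Fix $\epsilon\ge0$, $\alpha_0,\alpha\in(0,1)$ and $\theta>0$. Let $\mathcal M_G(y)$ be the set of all values of $G$ at histories with state $y$. If $\lambda_y\ge\alpha_0n$, let $\mathcal M^\alpha(y)$ be the set of values taken by $G$ on at least $\alpha\lambda_y$ visits to $y$. Otherwise let $\mathcal M^\alpha(y)$ be empty.

**Definition 5.1:** A set estimator $\hat{\mathcal M}$ is *strictly faithful* on a run if

$$\mathcal M^\alpha(y)\subset\hat{\mathcal M}(y)\subset[\mathcal M_G(y)]^\theta\quad\text{for all }y.$$

Unlike Corollary 3.3, this does not require the value near an estimate to be a frequent one.

Estimation is obstructed when a measure must be reported under one refinement and must not be reported under another. Say that $\pi$ and $\pi'$ *conflict* if, for some state $y$ and some $s\in\mathcal P$,

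$$\pi(y)\ge\alpha_0,\qquad\pi(\{(y,s)\})\ge\alpha\pi(y),\qquad\pi'(\{y\}\times B(s,\theta))=0. \tag{12}$$

Let $\beta^*(\alpha_0,\alpha,\theta)$ be the infimum of the rates $\beta$ for which some $\mathcal A_{\beta,\epsilon}(\rho)$ contains two conflicting profiles, with $\inf\emptyset=\infty$. This number involves neither $n$ nor Kolmogorov complexity.

**Theorem 5.2:** (Threshold)

*(a) If $0\le\beta<\beta^*(\alpha_0,\alpha,\theta)$, there are $c>0$ and estimators that, for all large $n$, are strictly faithful with probability at least $1-e^{-cn}$ under every source in $\mathcal S_n(\beta,\epsilon)$.*

*(b) Suppose $\epsilon$ is rational and $\beta>\beta^*(\alpha_0',\alpha',\theta')$ for some $\alpha_0'>\alpha_0$, $\alpha'>\alpha$ and $\theta'>\theta$. For each $\eta>0$ and all large $n$, every estimator, randomized or not, fails to be strictly faithful with probability at least $\frac12-\eta$ under some source in $\mathcal S_n(\beta,\epsilon)$.*

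**Remark 5.3:** The function $\beta^*$ is nondecreasing in each argument. On every line parallel to $(1,1,1)$, parts (a) and (b) therefore give the same threshold at all but countably many points.

**Proof:** (a) For any profile $\rho$ put $\mathcal R_\eta(\rho)=\{\pi:(\rho,\pi)\in[\mathcal C_{\beta,\epsilon}]^\eta\}$. We claim that, for small $\eta$, no $\mathcal R_\eta(\rho)$ contains conflicting profiles.

Otherwise let $\eta\to0$ and pass to a subsequence along which $y$ is fixed and $\rho,\pi,\pi',s$ converge. The limits $(\rho,\pi)$ and $(\rho,\pi')$ lie in $\mathcal C_{\beta,\epsilon}$. Apply the portmanteau theorem to small closed balls about the limit $s$, and to open balls about it of radius less than $\theta$. This shows that (12) holds in the limit, contradicting $\beta<\beta^*$.

Fix such an $\eta$. Let $\hat{\mathcal M}(y)$ consist of the $s$ for which some $\pi\in\mathcal R_\eta(\pi_q)$ satisfies the first two conditions of (12). By Theorem 4.1(a), $\pi_G\in\mathcal R_\eta(\pi_q)$ with the stated probability. On this event, taking $\pi=\pi_G$ gives the first inclusion of Definition 5.1. The absence of a conflict with $\pi'=\pi_G$ gives the second.

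(b) Increasing $\alpha_0$, $\alpha$ or $\theta$ makes the task easier. So we may assume that these are rational and still below the primed values, and also that $\eta$ is rational. Choose $\beta'<\beta$ and $\pi,\pi'\in\mathcal A_{\beta',\epsilon}(\rho)$ that satisfy (12) at some $y,s$ with the primed parameters.

Since $\pi'(y)>0$, some measure is at distance at least $\theta'$ from $s$. Hence there is $v$ of full support with $d(v,s)>\theta$. After applying (5) with this $v$ and a small $t$, the profile $\rho$ is positive and

$$\pi(y)>\alpha_0,\qquad\pi(\{(y,s)\})>\alpha\pi(y),\qquad\pi'(\{(y,u):d(u,s)\le\theta\})=0 .$$

Take a rational $\tau$ with $\beta'<\tau\ln2<\beta$. For large $n$, Lemma 2.3 gives lists $\Lambda,\Lambda'$ with three properties:

- $\|P_\Lambda-P_{\Lambda'}\|<\eta$;
- a run of $\Lambda$ has $s\in\mathcal M^\alpha(y)$ with probability greater than $1-\eta$;
- every $G$ in $\Lambda'$ has $d(s,\mathcal M_G(y))>\theta$.

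These survive the rounding in the proof of Theorem 4.1(b), with $s$ rounded along with the other values, because equal values remain equal. They are decidable for rational $(s,\Lambda,\Lambda')$. Searching for the first such triple puts both lists inside $\mathcal S_n(\beta,\epsilon)$.

Let $p$ be the probability that $s\in\hat{\mathcal M}(y)$ under $P_\Lambda$. The estimator fails with probability at least $1-p-\eta$ in a run of $\Lambda$, and at least $p-\eta$ in a run of $\Lambda'$. Some member of one of the lists therefore has failure probability at least $\frac12-\eta$. ∎

The next theorem evaluates the threshold and proves (2).

**Theorem 5.4:** *Suppose $\Delta=\theta-2\epsilon>0$. Put $\gamma=\sqrt{1-\alpha}$ and $\beta_0=2\alpha_0(1-\gamma)\Delta^2$. Then*

$$\beta^*(\alpha_0,\alpha,\theta)\ge\frac{\beta_0}{1+4\Delta/(3\gamma)}. \tag{13}$$

*Suppose also that $\alpha_0<2/(K+2)$, that $\theta<\gamma/2$, and that $\epsilon=0$ or $\xi\ge4$. Then*

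$$\beta^*(\alpha_0,\alpha,\theta)\le\frac{\beta_0}{1-4\Delta^2/\gamma^2}. \tag{14}$$

**Remark 5.5:** Neither bound involves the size of the alphabet or a covering number. The condition on $\alpha_0$ covers all the values $\alpha_0\le\xi^{-K}$ used in [17]. The conditions on $(\alpha_0,\alpha,\theta)$ are open and the right side of (14) is continuous. So, for rational $\epsilon$, Theorem 5.2(b) applies to every $\beta$ above that right side.

**Proof of (13):** Put $\kappa=(1+4\Delta/(3\gamma))^{-1}$. For $|x|<3$ we have $e^x-1-x\le x^2/(2(1-|x|/3))$. Apply the first inequality of (3) to $\kappa a$, and use $\ln x\le x-1$. Since $1-4\kappa\Delta/(3\gamma)=\kappa$, this gives

$$D(\nu\|p)\ge\kappa\big(\langle a,\nu-p\rangle-\tfrac12\langle a^2,p\rangle\big)\quad\text{whenever }\max_z|a(z)|\le4\Delta/\gamma. \tag{15}$$

Let $\pi,\pi'\in\mathcal A_{\beta,\epsilon}(\rho)$ satisfy (12), with witnesses $(Y,Q,V,U)$ and $(Y,Q,V',U')$. Condition both on $Y=y$ and $Q=p$. Until the last paragraph of this proof, all expectations are conditional ones. Thus $EV=EV'=p$. Put

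$$c=E\,D(V\|p),\qquad c'=E\,D(V'\|p),\qquad A=\{U=s\},\qquad r=P(A).$$

*The cost of avoiding $s$.* Almost surely some letter $z$ has $|U'(z)-s(z)|\ge\theta$. Take the first such letter and let $\sigma=\pm(2I_{\{z\}}-1)\in\{-1,1\}^{\mathcal X}$, with the sign of $U'(z)-s(z)$. Then $\langle\sigma,V'-v\rangle\ge2\Delta$ for every $v\in\mathcal P$ with $d(v,s)\le\epsilon$. Define

$$\bar\sigma=E\sigma,\qquad w=\langle\bar\sigma^2,p\rangle,\qquad t=2\Delta-E\langle\sigma,V'-p\rangle.$$

Taking expectations in the preceding inequality yields

$$\langle\bar\sigma,p-v\rangle\ge t\quad\text{whenever }d(v,s)\le\epsilon. \tag{16}$$

Use (15) with $\nu=V'$ and $a=2\Delta(\sigma-\bar\sigma)$. Here $E\langle a,V'-p\rangle=2\Delta(2\Delta-t)$ and $E\langle a^2,p\rangle=4\Delta^2(1-w)$. Hence $c'\ge2\kappa\Delta^2(1+w-t/\Delta)$. Let $\psi$ be $t/\Delta-w$ truncated to $[0,1]$. Since $c'\ge0$, we obtain

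$$c'\ge2\kappa\Delta^2(1-\psi). \tag{17}$$

*The cost of using $s$.* Let $\zeta=\min\{1/(1-r),2/\gamma\}$, with $1/0=\infty$. Use (15) with $\nu=V$ and $a=-2\Delta\zeta(I_A-r)\bar\sigma$. On $A$ we have $d(V,s)\le\epsilon$, so (16) gives

$$E\langle a,V-p\rangle=2\Delta\zeta\,E\big[I_A\langle\bar\sigma,p-V\rangle\big]\ge2\Delta\zeta rt .$$

Also $E\langle a^2,p\rangle=4\Delta^2\zeta^2r(1-r)w\le4\Delta^2\zeta rw$. Together with $c\ge0$, these give $c\ge2\kappa\Delta^2\zeta r\psi$. Moreover,

$$\zeta r\ge\frac2\gamma-1-\frac{1-r}{\gamma^2}.$$

For $\zeta=1/(1-r)$ this is the inequality of arithmetic and geometric means. For $\zeta=2/\gamma$ both sides are affine in $r$, and it holds at $r=0$ and $r=1$. Since $0\le\psi\le1$,

$$c\ge2\kappa\Delta^2\Big[\Big(\frac2\gamma-1\Big)\psi-\frac{1-r}{\gamma^2}\Big]. \tag{18}$$

*Averaging.* Now integrate over $p\sim\rho(\cdot\mid y)$. The averages of $c$ and $c'$ are at most $\beta/\alpha_0$, and the average of $1-r$ is at most $\gamma^2$. If $\bar\psi$ is the average of $\psi$, then (17) and (18) give

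$$\frac\beta{\alpha_0}\ge2\kappa\Delta^2\max\Big\{1-\bar\psi,\ \Big(\frac2\gamma-1\Big)\bar\psi-1\Big\}.$$

The first entry is at least $1-\gamma$ when $\bar\psi\le\gamma$, and the second is at least $1-\gamma$ when $\bar\psi\ge\gamma$. So $\beta\ge\kappa\beta_0$. ∎

**Proof of (14):** Call two of the letters $0$ and $1$, and let $v_t$ give them the probabilities $\frac12-t$ and $\frac12+t$. Let $y=0^K$.

The chain that uses $v_0$ at $y$ and emits $0$ elsewhere has mean return time $(K+2)/2$ to $y$. Mix its stationary profile with the stationary profile concentrated at $(1^K,\delta_1)$, so that $y$ has mass $\alpha_0$. Then, at $y$, replace $v_0$ by the random measure $Q$ that equals $v_0$ with probability $1-\gamma$ and each of $v_{\pm\Delta}$ with probability $\gamma/2$. The mean is unchanged, so the resulting profile $\rho$ is stationary.

At the other states let $V=U=V'=U'=Q$. At $y$, split $Q$ in two ways.

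- For $V$, leave $v_0$ alone. Send $v_{\pm\Delta}$ to $v_0$ with probability $1-\gamma$, and to $v_{\pm\Delta/\gamma}$ with probability $\gamma$. Then $V=v_0$ with probability $1-\gamma^2=\alpha$.
- For $V'$, leave $v_{\pm\Delta}$ alone, and send $v_0$ to $v_\Delta$ or $v_{-\Delta}$ with equal probabilities.

Both splittings preserve conditional means.

Let $s=(\frac12-\epsilon,\frac12-\epsilon,\epsilon,\epsilon,0,\dots,0)$, read as $v_0$ when $\epsilon=0$. Put $U=s$ when $V=v_0$, and $U=V$ otherwise. Put $U'=v_{\pm(\Delta+\epsilon)}$ when $V'=v_{\pm\Delta}$. The tolerance is respected, and $d(U',s)\ge\Delta+2\epsilon=\theta$. So the two profiles conflict.

To compute their information costs, let

$$\Phi(t)=D(v_t\|v_0)=\sum_{l\ge1}\frac{(2t)^{2l}}{2l(2l-1)}.$$

Given $Y=y$, the mean condition implies $E\,D(V\|Q)=E\,D(V\|v_0)-E\,D(Q\|v_0)$, and likewise for $V'$. The conditional cost of $V$ is therefore

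$$\gamma^2\Phi(\Delta/\gamma)-\gamma\Phi(\Delta)=\gamma^2\sum_{l\ge1}\frac{(2\Delta/\gamma)^{2l}(1-\gamma^{2l-1})}{2l(2l-1)}\le\frac{2(1-\gamma)\Delta^2}{1-4\Delta^2/\gamma^2},$$

where we used $1-\gamma^{2l-1}\le(2l-1)(1-\gamma)$. The conditional cost of $V'$ is $\Phi(\Delta)-\gamma\Phi(\Delta)$. It is no larger, because $\Phi(\Delta)\le\gamma^2\Phi(\Delta/\gamma)$ term by term. Multiplying by $\rho(y)=\alpha_0$ gives (14). ∎

## 6 Decisions about a Generalized Markov Chain

Rêgo reads the model as a Markov chain with sets of transition measures, and he leaves open its implications for inference and decision. Theorem 4.1 gives the limiting value of decision problems whose loss depends continuously on the profile of that chain.

Let $\mathbb A$ be a compact metric space of actions, and let $\ell(\pi,a)$ be a jointly continuous loss. For a probability measure $\mu$ on $\mathbb A$, put $\ell(\pi,\mu)=\int\ell(\pi,a)\,\mu(da)$.

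**Theorem 6.1:** *Let $\beta>0$ and let $\epsilon\ge0$ be rational. With $T$ ranging over randomized decision rules based on the data,*

$$\lim_{n\to\infty}\ \inf_T\ \sup_{\mathcal S_n(\beta,\epsilon)}E\,\ell(\pi_G,T)=\sup_{\rho\text{ stationary}}\ \min_\mu\ \max_{\pi\in\mathcal A_{\beta,\epsilon}(\rho)}\ell(\pi,\mu).$$

**Proof:** Denote the right side by $\ell^*$, and fix $\delta>0$. We claim that, for small $\eta$, every profile $\rho$ admits a $\mu$ with $\ell(\pi,\mu)\le\ell^*+\delta$ for all $\pi\in\mathcal R_\eta(\rho)$.

Otherwise there are counterexamples $\rho_m\to\rho$ with $\eta_m\to0$. The sets $\mathcal R_{\eta_m}(\rho_m)$ are nonempty, so $\rho$ is stationary. Let $\mu$ be optimal for $\rho$, and choose $\pi_m\in\mathcal R_{\eta_m}(\rho_m)$ with $\ell(\pi_m,\mu)>\ell^*+\delta$. A limit point of $(\pi_m)$ belongs to $\mathcal A_{\beta,\epsilon}(\rho)$, which contradicts the choice of $\mu$.

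Now draw the action from the measure associated with $\pi_q$. By Theorem 4.1(a), the risk is at most $\ell^*+\delta+o(1)$ uniformly over the class.

For the lower bound, fix a stationary $\rho$ and apply Theorem 4.1(b) to a finite $\eta$-net $\pi_1,\dots,\pi_r$ of $\mathcal A_{\beta,\epsilon}(\rho)$. Given $T$, let $\mu$ be the law of its action under $P_{\Lambda_1}$. The loss is bounded and uniformly continuous. So the risk in a run of $\Lambda_j$ differs from $\ell(\pi_j,\mu)$ by an amount that tends to zero with $\eta$, uniformly in $T$, $j$ and large $n$. Maximize over $j$, let $\eta\to0$, and take the supremum over $\rho$. ∎

## 7 Conclusions and Future Work

Asymptotically, a source with complexity rate $\beta$ can conceal exactly the refinements of its forecast profile that cost at most $\beta$ nats of information per outcome. The threshold for strictly faithful estimation and the minimax values of decision problems both follow from this statement.

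Three questions remain. The constants in Theorem 4.1(a) come from compactness, so only Theorem 3.2 gives explicit sample sizes. For two or three letters and $\epsilon>0$, Theorem 5.2 identifies the threshold, but we have not evaluated its leading constant. Finally, we have not studied what can be estimated when the running times of the source and the estimator are bounded.
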